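\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\M}{\mathbb{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Bilateral Trade over Convex Classes of Valuations:\\ Characterisation and Welfare Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller owns finitely many units of each of several goods and trades with one buyer. Valuations are private and strictly increasing. We determine, up to tie-breaking, all deterministic mechanisms that are dominant strategy incentive compatible (DSIC), ex-post individually rational (IR) and strongly budget balanced (SBB). The result holds for every class of valuations that is a convex cone, contains the additive valuations, and spans the same linear space as the associated seller costs. Each such mechanism is a sum of fixed offers, and an offer is executed exactly when both agents accept it. This extends the characterisation of Gerstgrasser, Goldberg, de Keijzer, Lazos and Skopalik, which covers one good and two classes. It gives explicit answers for additive, submodular, XOS and subadditive valuations, among others.

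We then study social welfare under independent priors, allowing lotteries over such mechanisms. For arbitrary increasing valuations we give a $2$-approximation. As the number of goods grows this factor is optimal, even if truthfulness is required only on the submodular class. For one good and arbitrary increasing valuations we achieve $(3+\ln 2)/2<1.847$, where earlier results give about $2.355$, and we show that $1.74$ is unattainable when there are many units.
\end{abstract}

\section{Introduction}

In a two-sided market the owners of the goods are strategic, just as the buyers are. Whoever runs the market must extract information from both sides, and usually has no money of their own with which to pay for it. This leads to three standard requirements.
\begin{itemize}
\item \emph{Dominant strategy incentive compatibility (DSIC)}: an honest report is optimal for each agent, whatever the other agent reports.
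\item \emph{Individual rationality (IR)}: no honest agent ends up worse off than without trade.
\item \emph{Strong budget balance (SBB)}: the seller receives exactly what the buyer pays.
\end{itemize}
With one buyer, one seller and one item, the only deterministic mechanisms that meet all three post a fixed price \cite{HR,CKLT}.

Gerstgrasser, Goldberg, de Keijzer, Lazos and Skopalik \cite{GGKLS} settled the case of $k$ identical units for two classes of valuations. For submodular valuations, predetermined quantities are proposed one after another at a fixed price per unit. For arbitrary increasing valuations, only one quantity can be proposed. The answer therefore depends on the class, and their proof relies on constructing extreme valuations inside these two classes. We ask what the answer is for other classes and for several goods, and how much welfare can be guaranteed there.

\paragraph{Our Contribution.}
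Throughout, valuations are strictly increasing. Our first result, Theorem~\ref{thm:main}, covers any number of goods and every \emph{admissible} class of valuations. This means a convex cone that contains the additive valuations and has the same linear span as the associated seller costs. The last condition is automatic for classes of full dimension. On such a class, every deterministic DSIC, IR and SBB mechanism is, up to tie-breaking, a sum of finitely many offers of the form ``move from bundle $x$ to the larger bundle $y$ for an extra payment $\pi$''. Each offer is executed exactly when both agents accept it.

Theorem~\ref{thm:classes} turns this into explicit lists. The two classes of \cite{GGKLS} are special cases, apart from the tie-breaking rules, which that paper describes and we do not. Other mechanisms appear in between. For XOS valuations a second round of trade is possible precisely when it completes the sale of the whole supply. For subadditive valuations the first round must in addition concern exactly half of the supply.

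Our second group of results concerns social welfare under independent priors. The lower bounds apply to all lotteries over deterministic DSIC, IR and SBB mechanisms.
\begin{itemize}
\item The factor $2$, proved in \cite{GGKLS} for one good and submodular valuations, is achievable for any number of goods and arbitrary increasing valuations (Theorem~\ref{thm:two}). With $m$ goods, $2-O(m^{-1/3})$ is a lower bound, already for mechanisms that need only be truthful on the submodular class (Theorem~\ref{thm:twolower}).
\item For one good and arbitrary increasing valuations we achieve $(3+\ln 2)/2<1.847$ (Theorem~\ref{thm:units}). For large $k$ the factor $1.74$ is impossible (Theorem~\ref{thm:unitslower}). This answers the question in \cite{GGKLS} of improving on $(2e-1)/(e-1)\approx 2.582$.
\end{itemize}
We do not improve the factor $e/(e-1)$ of \cite{GGKLS} for one good with submodular valuations.

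\paragraph{Related Literature.}
Myerson and Satterthwaite \cite{MS} showed that efficient bilateral trade is in general impossible. The single-item characterisation by fixed prices goes back to Hagerty and Rogerson \cite{HR}; see also \cite{CKLT}. Barber\`a and Jackson \cite{BJ} found that strategy-proof rules in classical exchange economies trade in fixed proportions.

Besides \cite{GGKLS}, the work closest to our characterisation is that of Hagen and Hernando-Veciana \cite{HH}. In a quasilinear model with several goods, they show that the deterministic DSIC, IR and budget balanced mechanisms are posted-price mechanisms. Fixed prices and fixed proportions are thus known phenomena. The entries of Theorem~\ref{thm:classes} for additive, submodular or unrestricted valuations may overlap with these works, and we claim no priority for them individually. To our knowledge, the representation valid on every admissible class is new, as are the answers for XOS and subadditive valuations.

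For a single item, Blumrosen and Dobzinski \cite{BD} guaranteed a $1-1/e$ fraction of the optimal welfare. After improvements in \cite{KPV,CW,LRW,GK}, the exact fraction $\beta_*=0.738024\ldots$ was found independently in \cite{JGC} and \cite{LSD}. Hard instances with several units appear in \cite{GK,LSD}. For instance, two units with submodular valuations can force a fraction below $0.7291$ \cite{LSD}, that is, a factor above $1.371$. For arbitrary increasing valuations, the best guarantee we know of comes from the reduction in \cite{BD}, which turns a single-item fraction $\beta$ into the factor $1+1/\beta$. Even the optimal $\beta_*$ gives only about $2.355$ in this way.

Section~\ref{sec:approx} borrows several ideas. Selling the whole supply as one item, and drawing a quantile $r$ with density proportional to $1/r$, both come from \cite{BD}. Choosing a price density that meets a target with equality for every opposing value follows \cite{LRW}. A rare buyer with a huge value is a standard part of single-item hard instances; see \cite{LSD}.

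\section{Preliminaries}\label{sec:prelims}

There are $m$ goods, and the seller owns $k_j\ge1$ units of good $j$. Write $k=(k_1,\dots,k_m)$. The set of \emph{bundles} is $X=\{x\in\mathbb{Z}^m:0\le x\le k\}$. We write $|x|=\sum_jx_j$, and $x<y$ means $x\le y$ and $x\neq y$. A \emph{valuation} is a function $u:X\to\mathbb{R}$ with $u(0)=0$ and $u(x)<u(y)$ whenever $x<y$. The model of \cite{GGKLS} is the case $m=1$.

The buyer's valuation $v$ and the seller's valuation $w$ belong to a class $\V$. We describe the seller by the \emph{cost function}
\[
c(x)=w(k)-w(k-x),
\]
and let $\Cc$ be the set of cost functions arising from $\V$. The map $w\mapsto c$ is a linear involution. It preserves strict monotonicity and fixes additive functions.

\begin{definition}
A class $\V$ is \emph{admissible} if
\begin{itemize}
\item it is closed under sums and under multiplication by positive scalars;
\item it contains every additive valuation $u(x)=\sum_ja_jx_j$, where all $a_j>0$;
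\item $\V$ and $\Cc$ span the same linear space $L$.
\end{itemize}
It is \emph{full} if $L$ consists of all functions on $X$ that vanish at $0$.
\end{definition}

We call a valuation \emph{submodular}, \emph{XOS} (a maximum of non-negative additive set functions) or \emph{subadditive} if it has that property as a set function on the individual units. Each of these classes is contained in the next \cite{LLN}. All three are convex cones, and they contain every small perturbation of $\sqrt{|x|}$ that vanishes at $0$. They are therefore admissible and full, as is the class of all valuations. The additive valuations also form an admissible class. So do the \emph{separable submodular} valuations $\sum_ju_j(x_j)$ with each $u_j$ concave, for which $L$ is the space of separable functions vanishing at $0$.

Under SBB an \emph{outcome} is a pair $z=(x,t)$: the buyer receives $x$ and pays $t$ to the seller. We identify $z$ with the affine function
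\[
z[u]=u(x)-t\qquad(u\in L).
\]
Distinct outcomes give distinct functions, because $L$ contains the additive functions. No trade is the zero function. Relative to no trade, the buyer gains $z[v]$ and the seller gains $-z[c]$.

A (deterministic) \emph{mechanism} $\M$ maps $\V\times\Cc$ to outcomes. We call it \emph{feasible for $\V$} if it is also DSIC and IR. That is, for all $v,v'\in\V$ and $c,c'\in\Cc$,
\[
\M(v,c)[v]\ge\M(v',c)[v],\qquad \M(v,c)[c]\le\M(v,c')[c],\qquad \M(v,c)[v]\ge0\ge\M(v,c)[c].
\]
A \emph{randomised feasible mechanism} is a lottery over feasible mechanisms, drawn independently of the reports.

In the Bayesian setting, an \emph{instance} consists of the supply $k$ and independent priors for $v$ and $w$, with $\E[v(k)]$ and $\E[w(k)]$ finite. A mechanism may depend on the priors, but it must be feasible on the whole class.

\section{Characterisation}\label{sec:char}

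An \emph{offer} $\alpha$ consists of bundles $x<y$ and a price $\pi>0$. We identify it with the affine function
\[
\alpha[u]=u(y)-u(x)-\pi\qquad(u\in L).
\]
The buyer \emph{accepts} it if $\alpha[v]\ge0$, and the seller accepts it if $\alpha[c]\le0$. An agent for whom equality holds is \emph{indifferent}.

\begin{definition}\label{def:sum}
A finite list $\A$ of offers is \emph{consistent} if, for every $(v,c)\in\V\times\Cc$, the affine function
\[
\M_\A(v,c)=\sum_{\alpha\in\A:\ \alpha[v]\ge0\ge\alpha[c]}\alpha
\]
is an outcome. A mechanism equals $\M_\A$ \emph{up to ties} if the two agree whenever neither agent is indifferent about an offer in $\A$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\V$ be admissible. For every consistent list $\A$, the mechanism $\M_\A$ is feasible for $\V$. Conversely, every deterministic mechanism that is feasible for $\V$ equals $\M_\A$ up to ties, for some consistent list $\A$ of at most $|k|$ offers.
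\end{theorem}

In other words, the agents vote separately on each entry of a fixed list, and each has a veto. The class matters only through the requirement that the accepted entries fit together into a bundle. To say when they do, we need one more notion.

A \emph{ladder} consists of bundles $0=x^0<x^1<\dots<x^n$, with $n\ge0$, and prices $\pi_1,\dots,\pi_n>0$, such that the vector $(x^i-x^{i-1})/\pi_i$ does not depend on $i$. Its \emph{steps} are the offers $(x^{i-1},x^i,\pi_i)$. To run a ladder, execute its steps in order until an agent refuses one. A function $u$ is \emph{concave} (\emph{convex}) \emph{along the ladder} if $(u(x^i)-u(x^{i-1}))/\pi_i$ is non-increasing (non-decreasing) in $i$.

\begin{theorem}\label{thm:classes}
Up to ties, the deterministic feasible mechanisms are exactly the following.
\begin{enumerate}
\item[(a)] For additive valuations: bundles $d^1,\dots,d^n$ with $\sum_id^i\le k$ are offered independently, at arbitrary positive prices.
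\item[(b)] For separable submodular valuations: ladders on pairwise disjoint sets of goods are run independently.
\item[(c)] For any full admissible class: one ladder is run, along which every $v\in\V$ is concave and every $c\in\Cc$ is convex.
\end{enumerate}
In (c), ladders with at most one step are always allowed, and they are the only ones if $k=(1,\dots,1)$. For the standard classes, the allowed ladders with more steps are:
\begin{center}
\begin{tabular}{ll}
submodular: & all ladders;\\
XOS: & those with $n=2$ and $x^2=k$;\\
subadditive: & those with $n=2$, $x^1=k/2$ and $x^2=k$;\\
all valuations: & none.
\end{tabular}
\end{center}
\end{theorem}

For $m=1$, a ladder is a sequence of quantities at a fixed price per unit, so the first and last rows are the mechanisms of \cite{GGKLS}. The proof there begins by showing that each quantity has a unique price. That step fails in our generality: in (a), two identical units can be offered at different prices.

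Here is an outline of the argument that replaces it. The complete proofs are in Appendix~\ref{sec:proof}. Suppose the buyer's report crosses a hyperplane $\{h=0\}$ at a point in general position. The buyer's incentive constraints force the outcome to jump by a multiple $\lambda(c)h$ of the affine function $h$. By SBB the seller's utility jumps by $-\lambda(c)h[c]$. This must be continuous in $c$, while $\lambda$ takes only finitely many values. So the jump can depend only on the side of the \emph{same} hyperplane on which the seller lies. IR makes the jump vanish on one side, and on the other side it is an offer. Adding up the jumps along the ray from $0$ to $v$ gives the representation.

The condition on spans has a real role. Suppose that two identical units are for sale, the buyer is known to be additive, and the seller is unrestricted. Let the seller choose a favourite quantity at price $1$ per unit, and trade it if $v(1)\ge1$. This is DSIC, IR and SBB. It is not a sum of offers, because the outcome jumps across the line $c(1)=1$ where $c(2)>2$ but not where $c(2)<2$.

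\section{Approximation Mechanisms}\label{sec:approx}

Fix an instance and write $S=w(k)=c(k)$ and $\sigma=\E[S]$. If a mechanism trades the bundle $x$, its \emph{gain} is $v(x)-c(x)$. Its expected social welfare and the optimal one are
\[
SW=\sigma+\E[\text{gain}],\qquad OPT=\sigma+\E\Big[\max_{x\in X}\big(v(x)-c(x)\big)\Big].
\]
The mechanism is an \emph{$R$-approximation} if $OPT\le R\cdot SW$. Our mechanisms post one bundle at one price, both drawn at random, so they are feasible for the class of all valuations. The lotteries use only the seller's prior. If both priors are known, the same guarantees hold deterministically, since some offer in a lottery is at least as good as the average.

We first show how to price the whole supply.

\begin{lemma}\label{lem:price}
Let $\theta\in[0,1)$ and $\tau=\sigma/(1-\theta^2)$. There is a random price $p$, independent of $S$ and with a law determined by $\theta$ and the law of $S$, such that for every $b\ge0$,
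\[
\E\big[(b-S)\one[S\le p\le b]\big]\ge\frac{1+\theta}{2}\,(b-\tau)^+.
\]
\end{lemma}
\begin{proof}
Let $A(t)=\E[(t-S)^+]$. If $A(\tau)=0$, then $S\ge\tau\ge\E[S]$ almost surely, so $S=\tau$ and the price $\tau$ works. Otherwise give $p$ the density
\[
\frac{A(\tau)}{\mu A(t)^2}\quad(t\ge\tau),\qquad\text{where }\ \mu=\int_\tau^\infty\frac{A(\tau)}{A(t)^2}\,dt.
\]

We first bound $\mu$. Put $a=A(\tau)/\tau\in(0,1)$. Since $A$ is convex and $A(0)=0$, we have $A(t)\ge at$ for $t\ge\tau$. Also $A(t)\ge t-\sigma$ for all $t$. The two bounds meet at $t_1=\sigma/(1-a)$, and $t_1\ge\tau$ because $a\tau\ge\tau-\sigma$. Using the first bound below $t_1$ and the second above it,
\[
\mu\le a\tau\left[\frac1{a^2}\Big(\frac1\tau-\frac1{t_1}\Big)+\frac1{at_1}\right]
=\frac1a-\frac{(1-a)^2}{a(1-\theta^2)}
=\frac{2-a-\theta^2/a}{1-\theta^2}\le\frac2{1+\theta}.
\]
The last step is $a+\theta^2/a\ge2\theta$.

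The function $A$ is Lipschitz, with $A'(t)=\Prob[S\le t]$ almost everywhere. So for almost every $t\in[\tau,b]$,
\[
\E\big[(b-S)\one[S\le t]\big]=(b-t)A'(t)+A(t)=-A(t)^2\,\frac{d}{dt}\frac{b-t}{A(t)}.
\]
For $b\ge\tau$, integrating against the density over $[\tau,b]$ gives exactly $(b-\tau)/\mu$. For $b<\tau$ there is nothing to prove.
\end{proof}

\begin{theorem}\label{thm:two}
For any number of goods and arbitrary increasing valuations, posting the bundle $k$ at the price of Lemma~\ref{lem:price} with $\theta=0$ is a $2$-approximation on every instance.
\end{theorem}
\begin{proof}
Apply the lemma with $b=v(k)$, which is independent of $S$. Then
\[
SW\ge\sigma+\tfrac12\big(\E[v(k)]-\sigma\big)=\tfrac12\,\E[v(k)+w(k)].
\]
By monotonicity, no allocation has welfare above $v(k)+w(k)$.
\end{proof}

The characterisation shows that this constant cannot be improved.

\begin{theorem}\label{thm:twolower}
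Let there be $m$ goods with one unit each, and let $\V$ be any full admissible class, such as the submodular valuations. There is an instance on which every randomised mechanism feasible for $\V$ has $OPT/SW\ge2-O(m^{-1/3})$.
\end{theorem}
\begin{proof}
Let $n=\lceil m^{1/3}\rceil$. Both agents are additive, and the $2m$ item values are independent copies of $U^n$, where $U$ is uniform on $(0,1)$. Then $\sigma=m/(n+1)$ and $OPT=2m/(n+2)$. Each item value has variance at most $1/(2n)$.

It suffices to consider deterministic mechanisms. Ties have probability zero, so by Theorem~\ref{thm:classes} there is a fixed bundle $x$ such that the mechanism almost surely trades $x$ or nothing. The variable $v(x)-c(x)$ has mean zero and variance at most $m/n$. Hence the expected gain is at most
\[
\E[(v(x)-c(x))^+]=\tfrac12\,\E|v(x)-c(x)|\le\tfrac12\sqrt{m/n},
\]
and
\[
\frac{OPT}{SW}\ge\frac{2(n+1)}{n+2}\Big(1+\frac{n+1}{2\sqrt{mn}}\Big)^{-1}=2-O(m^{-1/3}).\qedhere
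\]
\end{proof}

With a single good the bundles are totally ordered, and we can use this to go below $2$. Let $m=1$ and put
\[
p_0=\frac{9\sigma}{16},\qquad s(q)=\E\big[(1-c(q)/p_0)^+\big],\qquad q(r)=\max\{q:s(q)\ge r\}\quad(0<r\le1).
\]
The function $s$ is non-increasing on $\{0,\dots,k\}$ and $s(0)=1$, so $q(r)$ is well defined. Let $R=(3+\ln2)/2$. The \emph{Random Quantity Mechanism} does one of two things.
\begin{itemize}
\item With probability $3/(2R)$, it posts all $k$ units at the price of Lemma~\ref{lem:price} with $\theta=1/3$. Note that then $\tau=9\sigma/8=2p_0$.
\item With probability $(\ln2)/(2R)$, it draws $r\in[1/2,1]$ with density $1/(r\ln2)$ and posts $q(r)$ units at the total price $p_0$. If $q(r)=0$, there is no trade.
\end{itemize}

\begin{theorem}\label{thm:units}
For one good, any number of units and arbitrary increasing valuations, the Random Quantity Mechanism is a $(3+\ln2)/2$-approximation on every instance.
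\end{theorem}
\begin{proof}
The mechanism does not use the buyer's prior, so we may fix $v$. Write $b=v(k)$, $\beta(r)=v(q(r))$ and
\[
D=(b-2p_0)^+,\qquad I=\int_{1/2}^1\beta(r)\,\one[\beta(r)\ge p_0]\,dr.
\]

We first bound the gain of the mechanism. By Lemma~\ref{lem:price}, the first branch gains at least $2D/3$ in expectation. In the second branch, if $\beta(r)\ge p_0$, the expected gain given $r$ is
\[
\E\big[(\beta(r)-c(q(r)))\one[c(q(r))\le p_0]\big]\ge\beta(r)\,s(q(r))\ge r\beta(r).
\]
Here we used $\beta-c\ge\beta(1-c/p_0)$ for $\beta\ge p_0$. So the second branch gains at least $I/\ln2$, and
\begin{equation}\label{eq:sw}
R\cdot SW\ge R\sigma+D+I/2.
\end{equation}

Next we bound the optimum. Let $U$ be uniform on $[0,p_0]$ and independent of $c$, and let $Y=\max\{q:c(q)\le U\}$. Then $\Prob[Y\ge q]=s(q)$, so $Y$ has the law of $q(r)$ for $r$ uniform on $(0,1]$. Fix $c$ and $q$. The quantity $\max\{v(Y),b-p_0\}$ is at least $v(q)$ when $U\ge c(q)$, and it is always at least $v(q)-p_0$. Since $\Prob[U<c(q)]\le c(q)/p_0$,
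\[
\E_U\big[\max\{v(Y),b-p_0\}\big]\ge v(q)-c(q).
\]
The left side does not depend on $q$. Maximising over $q$ and averaging over $c$ gives
\[
OPT\le\sigma+\int_0^1\max\{\beta(r),b-p_0\}\,dr.
\]
For $r\le1/2$ the integrand is at most $b\le2p_0+D$. For $r>1/2$ we use
\[
\max\{\beta(r),b-p_0\}\le p_0+D+\tfrac12\beta(r)\one[\beta(r)\ge p_0],
\]
which holds because $b-p_0\le p_0+D$ and $\beta(r)/2\le b/2\le p_0+D$. Therefore
\begin{equation}\label{eq:opt}
OPT\le\sigma+\tfrac32p_0+D+I/2=\tfrac{59}{32}\sigma+D+I/2.
\end{equation}
As $59/32=1.84375<R$, the claim follows from \eqref{eq:sw} and \eqref{eq:opt}.
\end{proof}

\begin{theorem}\label{thm:unitslower}
For one good with $k$ units, there are instances on which every randomised mechanism feasible for the class of all valuations satisfies, as $k\to\infty$,
\[
\frac{OPT}{SW}\ge1+\frac{65}{129}\Big(1+\ln\frac85\Big)-o(1).
\]
The constant on the right exceeds $1.74$.
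\end{theorem}
\begin{proof}
Let $k\ge3$, $\varepsilon=1/k$ and $\gamma=5/8$. Put $r_q=\gamma^{(q-1)/(k-2)}$ for $1\le q\le k-1$, and $r_k=\gamma/(1+\gamma)=5/13$. Take four independent random variables: $Y\in\{1,\dots,k\}$ with $\Prob[Y\ge q]=r_q$; $T\in\{1,\dots,k-1\}$ with $\Prob[T\le q]=\gamma/r_q$; and $\xi,\xi'$ uniform on $(0,\varepsilon/k)$. The seller's cost is $c(q)=\one[q>Y]+\xi'q$. An independent coin determines the buyer's valuation:
\[
v(q)=\xi q+\begin{cases}(1-\varepsilon)\one[q\ge T]&\text{with probability }1-\varepsilon\quad\text{(an ordinary buyer)},\\
(\gamma/\varepsilon)\one[q=k]&\text{with probability }\varepsilon\quad\text{(a rare buyer)}.\end{cases}
\]
Thus $\sigma=8/13+O(\varepsilon)$, and all values of an ordinary buyer are below $1$.

Ties have probability zero. By Theorem~\ref{thm:classes}, it suffices to bound the expected gain from posting $q$ units at a price $\pi$.
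\begin{itemize}
\item If $q<k$, trade requires $Y\ge q$. The gain is at most $r_q\E[v(q)]\le\gamma+\varepsilon$.
\item If $q=k$ and $\pi<1$, trade requires $Y=k$. The gain is at most $r_k\E[v(k)]\le\gamma+\varepsilon$.
\item If $q=k$ and $\pi\ge1$, only a rare buyer can accept. The gain is again at most $\gamma+\varepsilon$.
\end{itemize}
So $SW\le8/13+\gamma+O(\varepsilon)$.

The optimum can give $T$ units to an ordinary buyer whenever $T\le Y$, and all units to a rare buyer. Hence $OPT\ge8/13+\gamma+\Prob[T\le Y]-O(\varepsilon)$. Finally,
\[
\Prob[T\le Y]=\sum_{q=1}^{k-1}r_q\Prob[T=q]=\gamma+\gamma(k-2)\big(1-\gamma^{1/(k-2)}\big)\longrightarrow\gamma\Big(1+\ln\frac1\gamma\Big),
\]
and $\gamma/(8/13+\gamma)=65/129$.
\end{proof}

For one good and arbitrary increasing valuations, the best factor valid for all $k$ therefore lies between $1.74$ and $1.847$. We have not determined it. Our lower bounds also do not address mechanisms that are truthful only in expectation, and Theorem~\ref{thm:main} does not cover non-convex classes such as gross substitutes.

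\appendix

\section{Proof of the Characterisation for Admissible Classes}\label{sec:proof}

Fix an admissible class $\V$. All topological notions refer to $L$. Both $\V$ and $\Cc$ are convex cones that span $L$, so each has an interior that is dense in it. We often use the following consequence of strict monotonicity. Given finitely many offers, a large multiple of any $v$ and a small multiple of any $c$ strictly accept all of them.

Sufficiency is immediate.

\begin{lemma}\label{lem:suff}
If $\A$ is consistent, then $\M_\A$ is feasible.
\end{lemma}
\begin{proof}
Fix the seller's report. The buyer's utility is the sum of $\alpha[v]$ over those offers that both reports accept. Among the offers that the seller accepts, the truthful report selects exactly the non-negative terms. It is therefore optimal and gives non-negative utility. The argument for the seller is the same.
\end{proof}

For necessity, fix a feasible mechanism $\M$. We describe its jumps (Lemma~\ref{lem:cross}), show that they are offers (Lemma~\ref{lem:offer}), and add them up (Lemma~\ref{lem:sum}).

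The buyer's \emph{menu} at $c$ is $\{\M(v,c):v\in\V\}$. By DSIC it contains at most one outcome per bundle, so it has at most $|X|$ elements. The truthful utility $U_c(v)=\M(v,c)[v]$ is the maximum of $z[v]$ over the menu, and is therefore continuous. The same holds for the seller's menu at $v$, with a minimum in place of the maximum.

Let $Q$ be a countable dense subset of $L$, and let $Z$ be the set of outcomes $\M(v,c)$ with $v\in Q$ or $c\in Q$. This is a countable union of menus, so it is countable. A \emph{wall} is a hyperplane $\{u\in L:z[u]=z'[u]\}$, where $z,z'\in Z$ have different bundles. There are countably many walls.

\begin{lemma}\label{lem:cross}
Let $\bar v$ be an interior point of $\V$.
\begin{enumerate}
\item[(i)] If $\bar v$ lies on no wall, then for each $c$ the map $\M(\cdot,c)$ is constant near $\bar v$.
\item[(ii)] Suppose that $\bar v$ lies on exactly one wall $\{h=0\}$, where $h$ is affine. For each $c$ there are outcomes $z^+(c)$ and $z^-(c)$ such that $\M(v,c)=z^\pm(c)$ for all $v$ near $\bar v$ with $\pm h[v]>0$. Moreover,
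\[
z^+(c)-z^-(c)=\lambda(c)\,h,
\]
where $\lambda\ge0$ is constant on each of $\Cc\cap\{h>0\}$ and $\Cc\cap\{h<0\}$.
\end{enumerate}
The same statements hold with the agents exchanged, except that then $\lambda\le0$.
\end{lemma}
\begin{proof}
Fix $c$ and let $Z_c=\{\M(v,c):v\in Q\cap\V\}$, a finite subset of $Z$. The continuous functions $U_c(v)$ and $\max_{z\in Z_c}z[v]$ agree on $Q\cap\V$, hence on $\V$. Near $\bar v$, only those $z\in Z_c$ that are optimal at $\bar v$ affect this maximum. Any two distinct such outcomes define a wall through $\bar v$.

In case (i) there is thus just one of them, and $U_c$ equals it near $\bar v$. In case (ii) they differ by multiples of $h$. Near $\bar v$, the function $U_c$ then equals one of them, $z^+(c)$, where $h>0$, and one of them, $z^-(c)$, where $h<0$. Their difference is $\lambda(c)h$ with $\lambda(c)\ge0$.

If $U_c$ equals an affine function $z$ on an open set containing $v$, then $\M(v,c)-z$ is affine and has a local maximum of $0$ at $v$. So $\M(v,c)=z$. This proves everything except the constancy of $\lambda$.

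For any finitely many cost functions, a single $v$ satisfies $\M(v,c)=z^+(c)$ for all of them. Hence $z^+$ takes at most $|X|$ values, and the seller's incentive constraints give
\[
z^+(c)[c]=\min_{c'\in\Cc}z^+(c')[c].
\]
This is a continuous function of $c$. The same holds for $z^-$. So $\lambda$ takes finitely many values, and $\lambda(c)h[c]=z^+(c)[c]-z^-(c)[c]$ is continuous. On a convex set where $h\neq0$, the function $\lambda$ is therefore continuous with finite range, and hence constant.

The proof with the agents exchanged uses minima in place of maxima, and vice versa.
\end{proof}

\begin{lemma}\label{lem:offer}
In case (ii) of Lemma~\ref{lem:cross}, let $H=\{h=0\}$. Either $\lambda(c)=0$ for all $c\in\Cc\setminus H$, or there is an offer $\alpha$ with zero set $H$ and the following property. For each $c\in\Cc\setminus H$, when the buyer's report crosses $H$ at $\bar v$ into $\{\alpha>0\}$, the outcome changes by $\alpha$ if $\alpha[c]<0$, and does not change otherwise.
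\end{lemma}
\begin{proof}
Suppose $\lambda(c_0)>0$ for some $c_0\notin H$. Replacing $h$ by $-h$ swaps $z^+$ and $z^-$ and leaves $\lambda$ unchanged, so we may assume $h[c_0]<0$. Let $\alpha=\lambda(c_0)h=z^+(c_0)-z^-(c_0)$. Then
\[
\alpha[u]=u(y)-u(x)-\pi
\]
for some bundles $x\neq y$ and some real $\pi$. By Lemma~\ref{lem:cross}, the jump equals $\alpha$ for every $c$ with $\alpha[c]<0$.

Take any $c\in\Cc$. For all large $K$, IR rules out trade between the seller $Kc$ and any buyer in a fixed bounded neighbourhood of $\bar v$. So $\lambda(Kc)=0$, and therefore $\alpha[Kc]\ge0$. Letting $K\to\infty$ gives $c(y)\ge c(x)$. This holds in particular for all additive $c$, so $x<y$. Now $\alpha[c_0]<0$ gives $\pi>c_0(y)-c_0(x)>0$, and $\alpha$ is an offer.

Finally, for large $K$ we have both $\alpha[Kc]>0$ and $\lambda(Kc)=0$. So $\lambda$ vanishes on all of $\Cc\cap\{\alpha>0\}$.
\end{proof}

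In the second case of the lemma, we say that $\alpha$ is \emph{attached} to $\bar v$.

Call $v$ \emph{generic} if it is interior to $\V$, lies on no wall, and no point of the ray $\{sv:s>0\}$ lies on two walls. Generic valuations are dense in $\V$. To see this, write two distinct walls as $\{d=\pi\}$ and $\{d'=\pi'\}$ with $d,d'$ linear. If $v$ lies on neither while $sv$ lies on both, then $\pi,\pi'\neq0$ and $d(v)/\pi=d'(v)/\pi'$. Since the walls are distinct, this equation confines $v$ to a hyperplane. So only countably many hyperplanes are removed from the interior of $\V$.

\begin{lemma}\label{lem:sum}
There is a set $\A$ of at most $|k|$ offers such that, for every generic $v$ and every $c\in\Cc$ on no wall,
\[
\M(v,c)=\sum_{\alpha\in\A:\ \alpha[v]>0>\alpha[c]}\alpha.
\]
\end{lemma}
\begin{proof}
Fix a generic $v$, and let $\A(v)$ be the set of offers attached to points $sv$ with $0<s<1$. Their zero sets are distinct walls. Each has $\alpha[0]<0$, so the ray crosses its wall into $\{\alpha>0\}$, and $\alpha[v]>0$.

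Let $c$ lie on no wall, and follow $\M(sv,c)$ as $s$ increases to $1$. By IR it is $0$ for small $s$. By Lemma~\ref{lem:cross}, it is constant on a short interval on each side of any $s\in(0,1]$, and locally constant where $sv$ is on no wall. By compactness it has finitely many jumps, and $\M(v,c)$ is their sum. Lemma~\ref{lem:offer} now gives
\begin{equation}\label{eq:ray}
\M(v,c)=\sum_{\alpha\in\A(v):\ \alpha[c]<0}\alpha.
\end{equation}
Each jump strictly enlarges the traded bundle, so this sum has at most $|k|$ terms. Any finitely many offers are strictly accepted by some small $c$ on no wall. Hence $|\A(v)|\le|k|$.

Next let $\alpha\in\A(v)$, and let $v'$ be generic with $\alpha[v']>0$. We claim that $\alpha\in\A(v')$. The wall $H=\{\alpha=0\}$ meets the interior of $\Cc$, as one sees by scaling any interior point. So it contains an interior point $\bar c$ of $\Cc$ that lies on no other wall. Let the seller's report cross $H$ at $\bar c$ into $\{\alpha<0\}$. By \eqref{eq:ray}, the outcome $\M(v,\cdot)$ jumps by $\alpha$. Also by \eqref{eq:ray}, the outcome $\M(v',\cdot)$ jumps by the member of $\A(v')$ with zero set $H$, or by $0$ if there is none. Since $v$ and $v'$ lie on the same side of $H$, the two jumps are equal by Lemma~\ref{lem:cross} with the agents exchanged. This proves the claim.

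Let $\A$ be the union of the sets $\A(v)$ over all generic $v$. By the claim, $\A(v)=\{\alpha\in\A:\alpha[v]>0\}$. Any finitely many offers are strictly accepted by some generic buyer, so $|\A|\le|k|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sufficiency is Lemma~\ref{lem:suff}. For necessity, take $\A$ from Lemma~\ref{lem:sum}. We must extend its formula to all types that are not indifferent about an offer in $\A$, including types on the boundary of their class.

First let $v$ be such a type and let $c$ lie on no wall. Let $z$ be the sum of the offers that both accept. Then $\M(v',c)=z$ for all generic $v'$ near $v$. So $z=(x,t)$ is an outcome, and by continuity $U_c=z$ on a neighbourhood of $v$ in $\V$. Write $\M(v,c)=(x',t')$. The affine function
\[
\ell(u)=u(x)-u(x')-(t-t')
\]
is non-negative on that neighbourhood and vanishes at $v$. Since $\V$ is convex, $\ell\ge0$ on all of $\V$. Taking $u=sv$ with $s$ on either side of $1$ gives $v(x)=v(x')$ and $t=t'$. Taking $u$ additive then gives $x\ge x'$. As $v$ is strictly increasing, $x=x'$. Hence $\M(v,c)=z$.

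Now keep $v$ fixed, and let $c\in\Cc$ be any type that is not indifferent. Let $z=(x,t)$ again be the sum of the offers that both accept; it equals $\M(v,c')$ for all $c'$ near $c$ that lie on no wall. Such $c'$ are dense near $c$. Write $\M(v,c)=(x',t')$. The same argument for the seller shows that $\ell\le0$ on $\Cc$ and $\ell(c)=0$. It follows that $t=t'$, $c(x)=c(x')$ and $x\le x'$, so again $\M(v,c)=z$.

It remains to check consistency. For any $(v,c)$ and small $\varepsilon>0$, the types $(1+\varepsilon)v$ and $(1-\varepsilon)c$ accept the same offers as $v$ and $c$, and are indifferent about none. So $\M_\A(v,c)=\M((1+\varepsilon)v,(1-\varepsilon)c)$, which is an outcome.
\end{proof}

To prove Theorem~\ref{thm:classes} we must find the consistent lists. For an offer $\alpha=(x,y,\pi)$, put $\rho_\alpha(u)=(u(y)-u(x))/\pi$. Say that $\alpha'$ \emph{requires} $\alpha$ if every buyer and every seller who accepts $\alpha'$ also accepts $\alpha$.

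\begin{lemma}\label{lem:require}
If $\alpha'=(x',y',\pi')$ requires $\alpha=(x,y,\pi)$, then $\rho_{\alpha'}\le\rho_\alpha$ on $\V$ and $\rho_{\alpha'}\ge\rho_\alpha$ on $\Cc$. In particular, $(y'-x')/\pi'=(y-x)/\pi$.
\end{lemma}
\begin{proof}
Scale $v\in\V$ so that $\rho_{\alpha'}(v)=1$. Then $v$ accepts $\alpha'$, hence $\alpha$, and so $\rho_\alpha(v)\ge1$. The inequality on $\Cc$ follows in the same way. Additive valuations belong to both cones, so $\rho_\alpha$ and $\rho_{\alpha'}$ agree on them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classes}]
Let $\A$ be consistent. Some buyer and some seller accept every offer. So the sum of all of $\A$ is an outcome, and so is the sum of the offers accepted by any one agent.

\emph{(a)} On additive functions, the offer $(x,y,\pi)$ is the same as $(0,y-x,\pi)$. The list is consistent exactly when these increments sum to at most $k$.

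\emph{(b)} Number the units of each good. The marginal values of the individual units are coordinates on $L$. The linear part of an offer $(x,y,\pi)$ is the sum of the coordinates of the units $(j,l)$ with $x_j<l\le y_j$. A set of offers therefore sums to an outcome exactly when their sets of units are disjoint and together form an initial segment of each good.

In particular, the offers in $\A$ use disjoint sets of units. If a unit of $\alpha$ precedes a unit of $\alpha'$ in the same good, then $\alpha'$ requires $\alpha$. By Lemma~\ref{lem:require}, they then have the same increment per unit of money, and so involve the same goods. They cannot require each other, since that would give $\rho_\alpha=\rho_{\alpha'}$ on $L$, contradicting disjointness. Thus $\A$ splits into groups on disjoint sets of goods, and the offers of a group occur in the same order in each of its goods. Each group is a ladder.

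For the converse, consider any ladder. Its bundles are integer multiples of one integer vector $g\ge0$. If $v$ and $w$ are submodular, then $v(ig)$ and $w(k-ig)$ are concave in the integer $i$. So $v$ is concave and $c$ is convex along the ladder, and each agent accepts an initial segment of its steps. Ladders on disjoint sets of goods therefore form a consistent list for the separable submodular class, and $\M_\A$ runs them independently.

\emph{(c)} The values $u(x)$ with $x\neq0$ are now coordinates on $L$. View an offer $(x,y,\pi)$ as an arc from $x$ to $y$. A set of offers sums to an outcome exactly when its arcs form a unit flow from $0$ to some bundle. All arcs go upwards, so such a flow is a single, possibly empty, path from $0$. Hence $\A$ is a path, and every agent accepts an initial segment of it. Each offer thus requires its predecessor. By Lemma~\ref{lem:require}, $\A$ is a ladder along which all $v\in\V$ are concave and all $c\in\Cc$ are convex. Conversely, on such a ladder each agent accepts an initial segment, so its steps are consistent and $\M_\A$ runs the ladder.

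These conditions are vacuous for $n\le1$, so let $n\ge2$. Then $x^2$ is a multiple of $x^1\neq0$ by a factor above $1$, which is impossible if $k=(1,\dots,1)$. We turn to the four rows of the table.

\emph{Submodular valuations.} We showed in (b) that every ladder qualifies.

\emph{XOS valuations.} Suppose $x^2\neq k$. Choose goods $i,j$, possibly equal, with $x^1_i>0$ and $x^2_j<k_j$. Put $a=k_i-x^1_i$, and consider the XOS valuation
\[
w(y)=\max\{y_i,\ a\,\one[y_j>0]\}+\varepsilon|y|.
\]
Its cost function has $c(x^1)\ge1$ and $c(x^2)-c(x^1)=\varepsilon|x^2-x^1|$. For small $\varepsilon$ it is not convex along the ladder. So $x^2=k$, and hence $n=2$ and $x^1=\eta k$ for some $0<\eta<1$.

For such a ladder, the conditions in (c) read
\begin{equation}\label{eq:eta}
u(\eta k)\ge\eta\,u(k)\quad\text{and}\quad u((1-\eta)k)\ge(1-\eta)\,u(k)\qquad\text{for all }u\in\V.
\end{equation}
If $u$ is XOS, take an additive set function that lies below $u$ and agrees with it on the whole supply. Its average over all sets with $\eta k_j$ units of each good $j$ is $\eta\,u(k)$. This proves the first inequality, and the second follows in the same way.

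\emph{Subadditive valuations.} This class contains the XOS valuations, so again $n=2$, $x^2=k$, and the question is whether \eqref{eq:eta} holds. The subadditive valuation $u(y)=\lceil y_1/(\eta k_1)\rceil+|y|$ satisfies the first inequality only if $1/\eta$ is an integer. Likewise $1/(1-\eta)$ must be an integer, so $\eta=1/2$. For $\eta=1/2$, both inequalities follow from subadditivity.

\emph{All valuations.} For small $\varepsilon$, the valuation $\one[y\ge x^2]+\varepsilon|y|$ is not concave along the ladder.
\end{proof}

\end{document}
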